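\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\pot}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{Complex time change: uniqueness and stability for inverse problems of Langevin-type processes by leveraging analyticity in time and velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inferring the initial state of a stochastic process from its terminal state raises a basic question: does the data distribution determine the prior? The answer is classical when noise enters every equation. This paper treats Langevin and higher-order equations, where noise drives only the highest derivative. We assume that the coefficients are analytic in time and, on a conic neighborhood, in velocity. The noise matrix is bounded, Lipschitz and uniformly invertible. The drift grows at most linearly and is affine in any higher derivatives, but it need only be \emph{measurable in the position}. A class of polynomial forces containing the quartic double well is also covered. We prove that the likelihood is analytic in the observation time. Consequently, the data distribution at a single time determines the prior; that is, the kinetic Fokker--Planck equation has backward uniqueness. Locally in space, the recovery is H\"older stable at positive times and logarithmically stable at time zero. For damped Langevin dynamics in confining potentials from these classes, we also show that the eigenvalues lie in a sector, improving the known cusp. Our uniqueness theorem includes improper priors of polynomial growth, and in this form it fails if analyticity is replaced by $C^\infty$ regularity.
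\end{abstract}

\section{Introduction}

Many problems in uncertainty quantification ask for the past of a noisy dynamical system, given an observation of its present state. Bayesian inference answers with a posterior distribution~\cite{Stuart}. Meng, Zou, Darbon and Karniadakis~\cite{HJ} showed that, for a stochastic differential equation (SDE) observed at time $T$, the log transform turns this posterior into the law of an optimally controlled process. Their HJ-sampler computes the control from a viscous Hamilton--Jacobi (HJ) PDE whose terminal condition encodes the prior. One of their applications is a misspecified second-order ODE, in which noise is added to the velocity equation alone.

In this work, we study whether inverse problems with such degenerate noise are identifiable. Can two initial states have the same likelihood? More generally, can two priors give the same data distribution? If they can, no number of terminal observations distinguishes them, and the terminal condition of the HJ PDE cannot be learned from data. The model case is the Langevin equation
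\begin{equation}\label{eq:langevin}
dX_t=V_t\,dt,\qquad dV_t=(F(X_t)-\gamma V_t)\,dt+\sqrt{\epsilon}\,dW_t .
\end{equation}
We prove that the law of $(X_T,V_T)$ determines the law of $(X_0,V_0)$, in every dimension and for every Borel force $F$ of at most linear growth.

Theoretically, this is the backward uniqueness problem for the Fokker--Planck equation. For uniformly parabolic equations, backward uniqueness follows from Carleman estimates~\cite{LM} or from analyticity of the semigroup. In~\eqref{eq:langevin}, however, the transport term $v\cdot\nabla_x$ is not controlled by the diffusion. We use the fact that a second-order SDE keeps its form under a change of clock, provided that the velocity is recomputed in the new clock. The transport term is then unchanged, and every term that does change is controlled by the diffusion and a Gaussian weight. The clock can therefore be made complex, which gives analyticity in the observation time.

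Our results hold under either of two assumptions, stated in Section~\ref{sec:setting}. Assumption (A) covers equations of any order whose drift has linear growth, is measurable in position, and is analytic in time and velocity. Assumption (B) covers certain superlinear polynomial forces. Under either one, we obtain analyticity of the likelihood (Theorem~\ref{thm:analytic}), uniqueness of the prior (Theorem~\ref{thm:unique}) and local stability estimates (Theorem~\ref{thm:stable}). For scalar second-order equations with linear friction, velocity-independent noise and light-tailed priors, position data over a time window already suffice (Corollary~\ref{cor:partial}). For damped dynamics in a confining potential, the eigenvalues satisfy $|\Im\lambda|\le C(1+|\Re\lambda|)$ (Theorem~\ref{thm:sector}).

Several earlier works address related questions. Izydorczyk, Oudjane, Russo and Tessitore~\cite{IORT} proved uniqueness for Fokker--Planck equations with terminal data in several cases: non-degenerate diffusions, Ornstein--Uhlenbeck processes, and Dirac priors in one dimension or over short horizons. Wang and Zhang~\cite{WZ}, and recently Cao, Xu and Xu~\cite{CXX}, proved backward uniqueness for ultraparabolic operators with linear transport, under structural assumptions on the other coefficients. To our knowledge, none of these results covers~\eqref{eq:langevin} with a general position-dependent force, even a smooth one. Analytic smoothing is known for some kinetic equations~\cite{CLX}, but it includes analyticity in the position, which is unavailable for measurable forces. On the spectral side, the estimates of~\cite{HN,EH} place the eigenvalues in a cusp $|\Im\lambda|\le C(1+|\Re\lambda|)^{p}$ with $p>1$. Our method combines two older ideas: Angenent's parameter trick for parabolic equations~\cite{Ang}, and complex dilation~\cite{AC}, applied here to the velocity.

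Section~\ref{sec:time} introduces the time change and the analyticity theorem, and Section~\ref{sec:inverse} applies them to the inverse problem. Section~\ref{sec:examples} contains examples, the spectral result, and a smooth counterexample with improper priors. Section~\ref{sec:summary} discusses limitations. The longer proofs are in the appendices.

\section{The complex time change: from degenerate diffusions to analytic likelihoods}\label{sec:time}

\subsection{Processes and assumptions}\label{sec:setting}

Fix integers $d\ge1$ and $r\ge2$, set $n=rd$, and fix $\epsilon,T>0$. We write $y=(y_0,\dots,y_{r-1})\in(\R^d)^r$, and call $x=y_0$ the position and $v=y_1$ the velocity. The gradient in the last block is denoted by $\nabla_*$, and $B_R$ is the ball of radius $R$ about the origin in $\R^n$. We consider the SDE of order $r$
\begin{equation}\label{eq:sde}
dY^k_t=Y^{k+1}_t\,dt\quad(0\le k\le r-2),\qquad
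dY^{r-1}_t=b(Y_t,t)\,dt+\sqrt\epsilon\,\sigma(Y_t,t)\,dW_t,
\end{equation}
where $W_t$ is a Brownian motion in $\R^d$. For some constants $\kappa,K>0$, let
\[
\Omega=\{t\in\C:\operatorname{dist}(t,[0,T])<\kappa\},\qquad
\mathcal C=\{v\in\C^d:|\Im v|<\kappa(1+|\Re v|)\}.
\]
The coefficients are real at real arguments and satisfy one of the following assumptions.
\begin{itemize}
\item[(A)] \emph{Rough forces.} We have $b=F(x,v,t)+\sum_{k=2}^{r-1}\Gamma_k(x,v,t)y_k$ and $\sigma=\sigma(x,v,t)$. The functions $F,\Gamma_k,\sigma$ are Borel in $x\in\R^d$ and holomorphic in $(v,t)\in\mathcal C\times\Omega$, with
\[
|F|\le K(1+|x|+|v|),\qquad |\Gamma_k|\le K,\qquad|\sigma|\le K .
\]
At real arguments, $|\sigma^{-1}|\le K$ and $\sigma$ is $K$-Lipschitz in $x$. In this case we set $q=1$ and $U=0$.
\item[(B)] \emph{Polynomial forces.} We have $r=2$, $\sigma=I$ and $b=-\nabla U(x)+G(x,t)+\Gamma(t)v$. Here $U$ is a homogeneous polynomial of degree $2q\ge4$ that is positive away from the origin, and $G$ is a polynomial in $x$ of degree at most $q$. The matrix $\Gamma$ and the coefficients of $G$ are bounded and holomorphic on $\Omega$.
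\end{itemize}
Below, $c$ and $C$ denote positive constants depending only on the SDE and $T$. Further dependence is shown by subscripts. In both cases we define
\[
\Phi(y)=1+|y|^2+2U(x),\qquad A(y)=(y_1,\dots,y_{r-1},-\nabla U(x)),\qquad \beta=b+\nabla U,\qquad a=\tfrac\epsilon2\sigma\sigma^T .
\]
The generator of~\eqref{eq:sde} is $\gen=A\cdot\nabla+\beta\cdot\nabla_*+\Tr(a\nabla_*^2)$, and
\begin{equation}\label{eq:structure}
\nabla\cdot A=0,\qquad |A\cdot\nabla\Phi|+|\nabla_*\Phi|^2+|\beta|^2\le C\Phi .
\end{equation}
In particular $|\gen\Phi|\le C\Phi$, so there is no explosion, with or without the term $\beta$. Without $\beta$ the coefficients are locally Lipschitz. By Girsanov's theorem, \eqref{eq:sde} therefore has a weak solution on $[0,T+\kappa)$ that is unique in law and strong Markov. We write $\E_y$ for the expectation given $Y_0=y$. From~\eqref{eq:structure} we also get $\gen\Phi^{-k}\le C_k\Phi^{-k}$ for every $k\ge0$, and hence
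\begin{equation}\label{eq:super}
e^{-C_kt}\,\Phi(Y_t)^{-k}\ \text{ is a supermartingale.}
\end{equation}

\subsection{The connection between time changes and the likelihood}\label{sec:change}

Let $[s_0,s_1]\subset[0,T]$, and let $\chi$ be a smooth function equal to $0$ near $s_0$ and to $1$ near $s_1$. For a small real parameter $\zeta$, define
\[
\tau(s)=s+\zeta\chi(s),\qquad z(s)=\tau'(s),\qquad
\alpha=\begin{cases}1&\text{under (A)},\\ z^{1/(q-1)}&\text{under (B)}.\end{cases}
\]
We replace the position by $\alpha(s)Y^0_{\tau(s)}$ and recompute its derivatives. Let $N$ be the $r\times r$ shift matrix, which acts on blocks by $Ny=(y_1,\dots,y_{r-1},0)$. Define row vectors
\[
m_0=(\alpha,0,\dots,0),\qquad m_{k+1}=m_k'+z\,m_kN\quad(0\le k\le r-1),
\]
and let $M(s)$ be the matrix with rows $m_0,\dots,m_{r-1}$. It is lower triangular, with diagonal entries $\alpha z^k$. We have $M=I$ and $m_r=0$ when $\zeta=0$, and also for $s$ near $s_0$ or $s_1$.

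\begin{lemma}\label{lem:change}
The process $Y^\zeta_s=M(s)Y_{\tau(s)}$ solves an equation of the form~\eqref{eq:sde} on $[s_0,s_1]$, with drift $-\nabla U+\beta^\zeta$ and noise matrix $\sigma^\zeta$, where
\begin{equation}\label{eq:new}
\beta^\zeta(y,s)=m_rM^{-1}y+\alpha z^r\beta(M^{-1}y,\tau),\qquad
\sigma^\zeta(y,s)=\alpha z^{r-1/2}\sigma(M^{-1}y,\tau).
\end{equation}
Moreover, $Y^\zeta_{s_0}=Y_{s_0}$ and $Y^\zeta_{s_1}=Y_{s_1+\zeta}$.
\end{lemma}

\begin{proof}
For $k\le r-2$ the last entry of $m_k$ vanishes, so $d(m_kY_\tau)=m_{k+1}Y_\tau\,ds$. For $k=r-1$ there is the additional term $\alpha z^{r-1}(zb\,ds+\sqrt{\epsilon z}\,\sigma\,d\tilde W_s)$, where $\tilde W$ is a Brownian motion. Under (B), homogeneity gives $\alpha z^2\nabla U(x/\alpha)=z^2\alpha^{2-2q}\nabla U(x)=\nabla U(x)$.
\end{proof}

Thus a delay of the observation by $\zeta$ has the same effect as a change of $\beta$ and $\sigma$, with the transport field $A$ held fixed. The formulas~\eqref{eq:new} remain meaningful for complex $\zeta$, and under (A) the position stays real. This leads to the following theorem, which is proved in Appendix~\ref{app:analytic}.

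\begin{theorem}[Analyticity in the observation time]\label{thm:analytic}
Assume (A) or (B). There are $c\in(0,1)$ with $cT<\kappa$ and $C>0$ such that the following holds. Let $y\in\R^n$, let $t_0\in(0,T]$, and let $\varphi\colon\R^n\to\C$ be bounded, Borel and compactly supported. Then $t\mapsto\E_y\varphi(Y_t)$ extends holomorphically to the disc $|t-t_0|<ct_0$. For every $k\ge0$, the modulus of the extension is at most
\begin{equation}\label{eq:bound}
C_k\,\Phi(y)^{-k}\,\big\|\exp(Ct_0^{1-2r}\Phi)\,\varphi\big\|_{L^2(\R^n)} .
\end{equation}
\end{theorem}

\section{Inverse problems with degenerate noise: uniqueness and stability}\label{sec:inverse}

By a \emph{prior} we mean a nonnegative Borel measure $\mu_0$ with $\int\Phi^{-k}d\mu_0<\infty$ for some $k\ge0$. This includes all probability measures, as well as improper priors of polynomial growth. We set $\mu_t=\int P(Y_t\in\cdot\mid Y_0=y)\,\mu_0(dy)$ and, following~\cite{HJ}, call $\mu_T$ the data distribution. A second prior $\tilde\mu_0$ gives $\tilde\mu_t$ in the same way.

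\subsection{Observation of the full state}

\begin{theorem}[Uniqueness]\label{thm:unique}
Assume (A) or (B). If $\mu_T=\tilde\mu_T$, then $\mu_0=\tilde\mu_0$.
\end{theorem}

\begin{proof}
Take $\varphi\in C_c(\R^n)$ and set $g(t)=\int\varphi\,d\mu_t-\int\varphi\,d\tilde\mu_t$. The extensions in Theorem~\ref{thm:analytic} are Borel in $y$, because their Taylor coefficients at $t_0$ are. By~\eqref{eq:bound}, they can be integrated against both priors. Hence $g$ is real analytic on $(0,T+cT)$. By the Markov property, $g$ vanishes on $[T,T+cT)$, so it vanishes identically. By~\eqref{eq:super}, $\E_y|\varphi(Y_t)|\le C_{k,\varphi}\Phi(y)^{-k}$. Letting $t\to0$ and using dominated convergence, we obtain $\int\varphi\,d\mu_0=\int\varphi\,d\tilde\mu_0$.
\end{proof}

The next theorem is a quantitative version, proved in Appendix~\ref{app:stable}.

\begin{theorem}[Stability]\label{thm:stable}
Assume (A) or (B). There are $\omega,m,\nu>0$ such that the following holds for all probability priors $\mu_0,\tilde\mu_0$ and all $R\ge1$. Suppose that $|\mu_T-\tilde\mu_T|(\R^n)\le\delta\le1/3$. Then
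\begin{equation}\label{eq:holder}
|\mu_t-\tilde\mu_t|(B_R)\le\exp\big(CR^{2q}t^{1-2r}\big)\,\delta^{\,\omega(t/T)^m}\qquad(0<t\le T),
\end{equation}
and every $1$-Lipschitz function $\varphi$ supported in $B_R$ satisfies
\begin{equation}\label{eq:log}
\Big|\int\varphi\,d(\mu_0-\tilde\mu_0)\Big|\le C_R\,\big(\log(1/\delta)\big)^{-\nu}.
\end{equation}
\end{theorem}

For priors supported in a fixed ball, \eqref{eq:log} bounds the Wasserstein-1 distance. A logarithmic modulus is to be expected. For $b=0$ and $\sigma=I$ the problem is Gaussian deconvolution, where the optimal rates are logarithmic~\cite{Fan}.

\begin{rem}[Consequences for the HJ-sampler]
The value function in~\cite{HJ} is $S(\cdot,t)=\epsilon\log\mu_{T-t}$, where measures are identified with their densities. Under (A) or (B), Theorem~\ref{thm:unique} says that $S(\cdot,0)$ determines $S$ at all times. Thus the data distribution determines the control and the posterior. Applied to Dirac priors, the theorem shows that distinct initial states have distinct likelihoods. By Doob's theorem~\cite{Doob}, for a probability prior, the posterior based on repeated independent observations of $Y_T$ from one initial state is consistent for almost every such state.
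\end{rem}

\subsection{Partial observation}

Partial observations are also discussed in~\cite{HJ}. For scalar second-order equations, the velocity need not be observed.

\begin{corollary}\label{cor:partial}
Assume (A) or (B), with $d=1$, $r=2$, $b$ affine in $v$, and $\sigma$ independent of $v$. Let $\mu_0,\tilde\mu_0$ be probability priors under which $e^{\theta\Phi}$ is integrable for some $\theta\in(0,1]$. If the position marginals of $\mu_t$ and $\tilde\mu_t$ agree for all $t$ in a nonempty open interval $J\subset(0,T)$, then $\mu_0=\tilde\mu_0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:structure}, $\exp(\theta e^{-Ct}\Phi(Y_t))$ is a supermartingale for $C$ large. So the velocity has Gaussian tails, uniformly on $[0,T]$. Write $b=b_0(x,t)+b_1(x,t)v$, and let $p_k(t)$ be the position marginal of the finite signed measure $v^k(\mu_t-\tilde\mu_t)$. It\^o's formula gives, in the sense of distributions,
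\[
\partial_tp_k+\partial_xp_{k+1}=kb_0\,p_{k-1}+kb_1\,p_k+k(k-1)a\,p_{k-2}.
\]
We know that $p_0=0$ on $J$. If $p_0,\dots,p_k$ vanish on $J$, then $\partial_xp_{k+1}(t)=0$ for each $t\in J$, by weak continuity in $t$. Since $p_{k+1}(t)$ is a finite measure on $\R$, it vanishes. By induction, all $p_k$ vanish on $J$.

Fix $t\in J$ and $\psi\in C_c(\R)$. The velocity marginal of $\psi(x)(\mu_t-\tilde\mu_t)$ has Gaussian tails and zero moments, so it is zero. Hence $\mu_t=\tilde\mu_t$, and Theorem~\ref{thm:unique} applies with horizon $t$.
\end{proof}

The restriction $d=1$ is needed. For $d=2$, $b=0$ and $\sigma=I$, a rotation-invariant prior and its mirror image have the same position marginals at all times, but opposite mean angular momenta.

\section{Examples}\label{sec:examples}

\subsection{Model misspecification for nonlinear ODEs}

Consider an ODE $\ddot x=F(x)+\Gamma(x)\dot x+f(t)$, and represent the model error by white noise as in~\cite[Section 4.2.2]{HJ}. Assumption (A) holds if $F$ is Borel with linear growth, $\Gamma$ is Borel and bounded, and $f$ is real analytic on $[0,T]$. The forced Duffing equation $\ddot x=x-x^3-\gamma\dot x+\sin(4\pi t)$ with white noise satisfies (B).

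Model errors that are correlated in time are covered too. Let $g\in C^1(\R^d;\R^d)$ have bounded derivative, and consider $\dot X=g(X)+Z$ with $dZ=-Z\,dt+\sqrt\epsilon\,dW$. Then $V=g(X)+Z$ satisfies
\[
dV=\big(\nabla g(X)V-V+g(X)\big)dt+\sqrt\epsilon\,dW,
\]
which is of type (A). The same substitution brings the generalized Langevin equation $\ddot X=g(X)+Z$, $dZ=-(Z+\dot X)dt+\sqrt\epsilon\,dW$ to type (A) with $r=3$.

\subsection{The spectrum of Langevin dynamics}

Consider~\eqref{eq:langevin} with $\gamma>0$ and $F=-\nabla\pot$, and put $H=|v|^2/2+\pot(x)$. We call $\lambda\in\C$ an eigenvalue if there is a function $f\neq0$ with $fe^{\gamma H/\epsilon}\in L^2$ that the Fokker--Planck evolution carries to $e^{\lambda t}f$. These are the eigenvalues of the Kramers--Fokker--Planck operator on its usual Hilbert space.

\begin{theorem}\label{thm:sector}
Assume one of the following:
\begin{itemize}
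\item $\pot\in C^1$, with $|\nabla\pot|\le K(1+|x|)$ and $x\cdot\nabla\pot\ge|x|^2/K-K$;
\item $\pot$ is the sum of a polynomial $U$ as in (B) and a polynomial of degree at most $q+1$.
\end{itemize}
Then every eigenvalue satisfies $|\Im\lambda|\le C(1+|\Re\lambda|)$.
\end{theorem}

The second case contains every quartic potential whose leading part is positive away from the origin. The theorem locates the eigenvalues only and asserts no sectorial resolvent bound. It is proved in Appendix~\ref{app:sector}.

\subsection{A smooth example without uniqueness}

Assumption (A) asks for no regularity of the drift in the position. Analyticity in $(v,t)$, in contrast, cannot be weakened to smoothness in Theorem~\ref{thm:unique}.

\begin{proposition}\label{prop:counter}
Let $d=r=\epsilon=2$ and $T=1$. There are coefficients $b,\sigma\in C^\infty(\R^4\times\R)$, bounded together with $\sigma^{-1}$ and all their $y$-derivatives, and two distinct improper priors with bounded densities, such that $\mu_1=\tilde\mu_1$.
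\end{proposition}

The construction is given in Appendix~\ref{app:counter}.

\section{Summary}\label{sec:summary}

We used the behavior of higher-order SDEs under time changes to show that, under (A) or (B), the likelihood is analytic in the observation time. This gives uniqueness and stability for the recovery of the prior, and a sector bound for the eigenvalues of confined Langevin dynamics.

Several questions remain. We have not tracked the dependence of the constants on $d$ and $\epsilon$, and the exponent $\nu$ is not optimized. Superlinear forces outside (B) are not covered; an example is the explosive force $-x+x^2$ that generates the data in~\cite[Section 4.2.2]{HJ}. Finally, the counterexample uses improper priors and velocity-dependent noise. We do not decide whether uniqueness can fail for~\eqref{eq:langevin} with a smooth force $F(x,t)$ that is not analytic in time.

\appendix

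\section{Proof of Theorem~\ref{thm:analytic}}\label{app:analytic}

\subsection{Reduction to unit time}

Set $t=t_0s$ and $\hat y_k=t_0^{k-r+1/2}y_k$. The rescaled process solves~\eqref{eq:sde} with coefficients $t_0^{1/2}b(y,t_0s)$ and $\sigma(y,t_0s)$. Since $t_0\le T$, Assumption (A) persists with horizon $1$ and constants independent of $t_0$.

Under (B), $U$ is replaced by $t_0^{3q-1}U$. The proof below uses $U$ and $G$ only through the homogeneity and nonnegativity of $U$, the holomorphy of $G$, and the bounds
\begin{equation}\label{eq:G}
|\nabla U(x)|\le C|x|^{2q-1},\qquad |G(x',t)|^2\le C(1+U(x))\quad(x'\in\C^d,\ |x'|\le2|x|).
\end{equation}
These hold uniformly in $t_0$, because the squared modulus of the rescaled $G$ is at most $Ct_0(1+t_0^{3q}|x|^{2q})$.

The weight $\hat\Phi$ of the rescaled equation satisfies $\Phi(y)/C\le\hat\Phi(\hat y)\le Ct_0^{1-2r}\Phi(y)$. The $L^2$ norms differ by the factor $t_0^{-dr^2/4}$, which can be absorbed into the exponential in~\eqref{eq:bound} because $\Phi\ge1$. It therefore suffices to treat $t_0=T=1$ and $\kappa\le1/2$, and to prove the bound $C_k\Phi(y)^{-k}\|e^\Phi\varphi\|_{L^2}$.

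\subsection{A density estimate}

We use the upper bound in~\cite[Theorem 1.1]{DM}. For~\eqref{eq:sde} with $b=0$, and with $\sigma$ bounded, uniformly invertible and Lipschitz in $y$, it shows that the transition density over a time $u\le1$ exists and satisfies
\begin{equation}\label{eq:DM}
p(t,y;t+u,y')\le Cu^{-dr^2/2}\exp\big(-|y'-e^{uN}y|^2/(Cu)\big).
\end{equation}
The constant depends only on $d$, $r$, $\epsilon$ and these bounds on $\sigma$.

\begin{lemma}\label{lem:density}
For $s\in[1/2,1+\kappa)$, $k\ge0$ and Borel $\psi$, we have $\E_y|\psi(Y_s)|\le C_k\Phi(y)^{-k}\|e^{\Phi/2}\psi\|_{L^2}$.
\end{lemma}

\begin{proof}
First let $\psi\ge0$ vanish outside $B_R$, where $R\ge1$. Let $\bar Y$ solve~\eqref{eq:sde} with the drift $b\mathbf 1_{B_{3R}}$, which is bounded by $CR^{2q}$. Put $h=cR^{-4q}$ with $c$ small. Consider a nonnegative functional $\Xi$ of the path over a time interval of length at most $h$. Girsanov's theorem and the Cauchy--Schwarz inequality give $\E\,\Xi(\bar Y)\le2(\E^0\Xi^2)^{1/2}$, where $\E^0$ refers to $b=0$ and the same starting point. For any starting time and any duration $u\le h$, this has three consequences.
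\begin{itemize}
\item From any point, the expectation of $\psi(\bar Y)$ after time $u$ is at most $Cu^{-dr^2/4}\|\psi\|_{L^2}$, by~\eqref{eq:DM}.
\item From a point $\bar y$ with $|\bar y|=2R$, it is at most $C\|\psi\|_{L^2}$, since $|y'-e^{uN}\bar y|\ge R/2$ for $y'\in B_R$.
\item From a point with $|\bar y|\le2R$, the probability of leaving $B_{3R}$ within time $h$ is at most $1/2$. Indeed, for $b=0$ this probability is at most $Ch$, by Doob's inequality.
\end{itemize}
Let $\rho_0$ be the first time $t\ge s-h$ with $|Y_t|\le2R$. Given $\rho_j$, let $\rho_j'$ be the next exit time from $B_{3R}$, and let $\rho_{j+1}$ be the first time after $\rho'_j$ with $|Y_t|\le2R$. By~\eqref{eq:super}, the third consequence and the strong Markov property,
\[
P(\rho_j\le s)\le 2^{-j}C_kR^{2qk}\Phi(y)^{-k}.
\]
If $Y_s\in B_R$, then $s\in[\rho_j,\rho_j')$ for some $j$. On this interval $Y$ evolves as $\bar Y$, and either $\rho_j=s-h$ or $|Y_{\rho_j}|=2R$. Summing the first two consequences over $j$ gives
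\[
\E_y\psi(Y_s)\le C_kR^{2qk+qdr^2}\Phi(y)^{-k}\|\psi\|_{L^2}.
\]
For general $\psi$, apply this on the shells $B_R\setminus B_{R-1}$, $R=1,2,\dots$, where $\Phi\ge(R-1)^2$, and sum.
\end{proof}

In particular, $Y_s$ has a density.

\subsection{Bounds on the complex coefficients}

Apply Section~\ref{sec:change} on $[s_0,s_1]=[1-\ell,1]$, where $\ell\le1/2$ is chosen below. Put $a^\zeta=\frac\epsilon2\sigma^\zeta(\sigma^\zeta)^T$, without complex conjugation.

\begin{lemma}\label{lem:coeff}
There is $C_0$, independent of $\ell$, and for each $\ell$ there is $c_\ell>0$, such that the following holds on the complex disc $|\zeta|<c_\ell$. The coefficients $\beta^\zeta(y,s)$ and $a^\zeta(y,s)$ are holomorphic in $\zeta$, and
\[
|\beta^\zeta|^2\le C_0\Phi,\qquad |a^\zeta|+|\nabla_*a^\zeta|\le C_0,\qquad
\Re(a^\zeta\xi\cdot\bar\xi)\ge|\xi|^2/C_0\quad(\xi\in\C^d).
\]
\end{lemma}

\begin{proof}
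The quantities $\tau-s$, $z-1$, $\alpha-1$, $M^{-1}-I$ and $m_r$ are holomorphic in $\zeta$ and vanish at $\zeta=0$. By decreasing $c_\ell$, we make them smaller than any prescribed constant, uniformly in $s$.

Under (B), the position block of $M^{-1}y$ is $x/\alpha$, and the claims follow from~\eqref{eq:new} and~\eqref{eq:G}.

Under (A), the first two blocks of $M^{-1}y$ are $x$ and $v/z$. The segment from $v$ to $v/z$ lies in $\mathcal C$, at distance at least $c(1+|v|)$ from its boundary. The segment from $s$ to $\tau$ lies in $\Omega$, at distance at least $\kappa/2$ from its boundary. This gives holomorphy and the bound on $\beta^\zeta$. Cauchy's estimates give $(1+|v|)|\nabla_v\sigma|+|\partial_t\sigma|\le C$ along these segments. Hence $\nabla_*a^\zeta$ is bounded, and $a^\zeta$ is uniformly close to the real, uniformly positive definite matrix $a$.
\end{proof}

\subsection{The energy estimate}

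Let $\varphi\in C_c^\infty(\R^n)$. Under (A), let $\beta^\zeta_j$ be the mollification of $\beta^\zeta$ in $y$ at scale $1/j$. It is holomorphic in $\zeta$ and satisfies $|\beta_j^\zeta|^2\le3C_0\Phi$. Under (B), set $\beta_j^\zeta=\beta^\zeta$.

Take $R$ with $\operatorname{supp}\varphi\subset B_R$, and put $\eta_R=(\sup_{B_R}|\nabla\Phi|^2)^{-1}$. On $B_R\times(1-\ell,1)$, consider
\begin{equation}\label{eq:pde}
\partial_su+A\cdot\nabla u+\beta_j^\zeta\cdot\nabla_*u+\Tr(a^\zeta\nabla_*^2u)+\eta_R\Delta u=0,\qquad u|_{\partial B_R}=0,\quad u(\cdot,1)=\varphi .
\end{equation}
Write $\Tr(a^\zeta\nabla_*^2u)=\nabla_*\cdot(a^\zeta\nabla_*u)-(\nabla_*\cdot a^\zeta)\cdot\nabla_*u$. The associated form is bounded on $H^1_0(B_R)$ and satisfies G\aa rding's inequality. By Lions' theorem~\cite[Chapter 3]{Lions}, the map sending $u$ to the left side of~\eqref{eq:pde} and to $u(\cdot,1)$ is an isomorphism from $L^2(H^1_0)\cap H^1(H^{-1})$ onto $L^2(H^{-1})\times L^2$. The coefficients are uniformly bounded and pointwise holomorphic in $\zeta$, so this isomorphism and its inverse are holomorphic in $\zeta$. Thus $u(\cdot,1-\ell)\in L^2(B_R)$ is holomorphic on $|\zeta|<c_\ell$.

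Define
\[
\theta(s)=1-\frac{1-s}{2\ell}\in[\tfrac12,1],\qquad w=e^{2\theta\Phi},\qquad \mathcal E(s)=\int_{B_R}|u|^2w .
\]
We test~\eqref{eq:pde} with $\bar uw$ and take real parts. By~\eqref{eq:structure} and Lemma~\ref{lem:coeff},
\begin{align*}
\Re\int(A\cdot\nabla u)\bar uw&=-\theta\int(A\cdot\nabla\Phi)|u|^2w\le C\int\Phi|u|^2w,\\
\Re\int\big(\beta_j^\zeta\cdot\nabla_*u+\Tr(a^\zeta\nabla_*^2u)\big)\bar uw
&\le\int\Big(-\frac{|\nabla_*u|^2}{C_0}+C\Phi^{1/2}|\nabla_*u||u|\Big)w\le C\int\Phi|u|^2w,\\
\eta_R\Re\int(\Delta u)\bar uw&\le\eta_R\theta^2\int|\nabla\Phi|^2|u|^2w\le\int\Phi|u|^2w .
\end{align*}
Therefore
\[
\tfrac12\mathcal E'(s)\ge\Big(\frac1{2\ell}-C_1\Big)\int\Phi|u|^2w,
\]
where $C_1\ge1$ is independent of $\ell$, $\zeta$, $j$ and $R$. We now fix $\ell=1/(2C_1)$, which also fixes $c=c_\ell<\kappa$. Then $\mathcal E$ is nondecreasing, so
\[
\|e^{\Phi/2}u(\cdot,1-\ell)\|_{L^2}\le\|e^\Phi\varphi\|_{L^2}.
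\]
Extend $u$ by zero outside $B_R$. By Lemma~\ref{lem:density}, the function $g_{j,R}(\zeta)=\E_y\,u(Y_{1-\ell},1-\ell)$ is holomorphic on $|\zeta|<c$, and
\begin{equation}\label{eq:normal}
|g_{j,R}(\zeta)|\le C_k\Phi(y)^{-k}\|e^\Phi\varphi\|_{L^2}.
\end{equation}

\subsection{Passage to the limit}

Let $\zeta$ be real. Then~\eqref{eq:pde} is uniformly parabolic with real Lipschitz coefficients, and its solution is classical. By It\^o's formula, $g_{j,R}(\zeta)$ is the expectation of $\varphi$ at time $1$ for the corresponding diffusion, started at time $1-\ell$ from $Y_{1-\ell}$ and killed on $\partial B_R$.

As $R\to\infty$, we have $\eta_R\to0$. The limiting SDE, with coefficients $-\nabla U+\beta_j^\zeta$ and $\sigma^\zeta$, is locally Lipschitz and does not explode. Hence the paths converge in probability, and $g_{j,R}(\zeta)$ tends to the expectation $g_j(\zeta)$ of $\varphi$ for that SDE. Under (B), Lemma~\ref{lem:change} gives $g_j(\zeta)=\E_y\varphi(Y_{1+\zeta})$.

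Under (A), let $Z$ be the solution with drift zero and noise matrix $\sigma^\zeta$. By~\eqref{eq:DM}, $Z_s$ has a density for $s>1-\ell$. The functions $\beta^\zeta_j$ converge almost everywhere to $\beta^\zeta$ and are locally uniformly bounded. Therefore $\int_{1-\ell}^1|\beta_j^\zeta-\beta^\zeta|^2(Z_s,s)\,ds\to0$ almost surely, and the Girsanov densities for $\beta_j^\zeta$ converge in probability to the one for $\beta^\zeta$. All of them have mean one, so they converge in $L^1$. By Lemma~\ref{lem:change} and uniqueness in law, $g_j(\zeta)\to\E_y\varphi(Y_{1+\zeta})$.

We apply Vitali's theorem with the bound~\eqref{eq:normal}, first in $R$ and then in $j$. It shows that $\zeta\mapsto\E_y\varphi(Y_{1+\zeta})$ extends holomorphically to $|\zeta|<c$, with the same bound. Finally, a bounded Borel $\varphi$ with compact support is an almost everywhere limit of uniformly bounded smooth functions with a common compact support. Since $Y_{1+\zeta}$ has a density, one more application of Vitali's theorem completes the proof. \qed

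\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Write $D(s,\rho)$ for the open disc with center $s$ and radius $\rho$. Let $\varphi$ be Borel with $|\varphi|\le\mathbf 1_{B_R}$, and set $g(s)=\int\varphi\,d(\mu_s-\tilde\mu_s)$. By Theorem~\ref{thm:analytic} with $k=0$, the function $g$ extends to each disc $D(s,cs)$ with $s\in[t,T]$, where
\[
|g|\le Q:=\exp(CR^{2q}t^{1-2r}).
\]
These extensions agree on overlaps, since each nonempty overlap is convex and contains a real interval.

By the Markov property, $|g|\le\delta$ on the radius $[T,T+cT)$ of $D(T,cT)$. The two-constants theorem gives $|g|\le Q\delta^\omega$ on $D(T,cT/4)$, with an absolute constant $\omega>0$.

Put $s_j=(1-c/4)^jT$. Suppose that $s_j\ge t$ and $|g|\le Q\delta^{\omega2^{-j}}$ on $D(s_j,cs_j/4)$. Hadamard's three-circles theorem gives $|g|\le Q\delta^{\omega2^{-j-1}}$ on $D(s_j,cs_j/2)$, and this disc contains $D(s_{j+1},cs_{j+1}/4)$. By induction, the supposed bound holds for the largest $j$ with $s_j\ge t$. For this $j$ we have $t\in D(s_j,cs_j/4)$ and $2^{-j}\ge(t/T)^m$, where $m=\log2/|\log(1-c/4)|$. Taking the supremum over $\varphi$ proves~\eqref{eq:holder}.

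Now let $\varphi$ be $1$-Lipschitz and supported in $B_R$, and let $\varphi_t$ be its mollification at scale $\sqrt t$. Then $|\varphi-\varphi_t|\le\sqrt t$ and $|\gen\varphi_t|\le C_R/\sqrt t$. By Dynkin's formula, $|\int\varphi_t\,d(\mu_t-\mu_0)|\le C_R\sqrt t$, and likewise for $\tilde\mu$. With $L=\log(1/\delta)\ge1$, estimate~\eqref{eq:holder} on $B_{R+\sqrt T}$ yields
\[
\Big|\int\varphi\,d(\mu_0-\tilde\mu_0)\Big|\le C_R\sqrt t+R\exp\big(C_Rt^{1-2r}-\omega(t/T)^mL\big).
\]
Choose $t=TL^{-1/(m+2r)}$. The exponent becomes $C_RL^{(2r-1)/(m+2r)}-\omega L^{2r/(m+2r)}$, so the second term decays faster than any power of $L$. This proves~\eqref{eq:log} with $\nu=1/(2m+4r)$. \qed

\section{Proof of Theorem~\ref{thm:sector}}\label{app:sector}

The two cases satisfy (A) and (B), respectively, with $T=1$. In both, $H+C$ is comparable to $\Phi$ for $C$ large, and $|v|^2+x\cdot\nabla\pot\ge\Phi/C-C$. We use the standard Lyapunov function for Langevin dynamics. For small $\eta>0$,
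\[
\gen(H+\eta\,x\cdot v)=-(\gamma-\eta)|v|^2-\eta\,x\cdot\nabla\pot-\eta\gamma\,x\cdot v+\tfrac{\epsilon d}2\le C-\Phi/C .
\]
Set $\Psi=\theta(H+\eta\,x\cdot v+C)$. It is comparable to $\Phi$, and $|\nabla_v\Psi|^2\le C\theta^2\Phi$. For small $\theta>0$, it follows that
\[
\gen e^\Psi\le h:=(C-\Psi/C)e^\Psi,\qquad e^{\Psi-\gamma H/\epsilon}\in L^2 .
\]

Let $f$ be an eigenfunction for $\lambda$. By the Cauchy--Schwarz inequality, $|f|e^\Psi$ is integrable. We normalize $\|f\|_{L^1}=1$. The function $h$ is continuous and bounded above, so Dynkin's formula and Fatou's lemma give
\[
e^{t\Re\lambda}\int|f|e^\Psi\le\int|f(y)|\,\E_ye^{\Psi(Y_t)}dy\le\int|f|e^\Psi+\int|f(y)|\,\E_y\!\int_0^th(Y_s)\,ds\,dy .
\]
Subtract $\int|f|e^\Psi$, divide by $t$, and let $t\to0$. Fatou's lemma gives $\Re\lambda\int|f|e^\Psi\le\int|f|h$. Thus the mean of $\Psi$ under the probability density proportional to $|f|e^\Psi$ is at most $C(1+|\Re\lambda|)$. The mean under $|f|$ is no larger, because $e^\Psi$ increases with $\Psi$. By Markov's inequality, the set $\{\Phi\le\Lambda\}$ carries at least half of the mass of $|f|$, where $\Lambda=C(1+|\Re\lambda|)$.

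Let $\varphi=\bar f/|f|$ on $\{\Phi\le\Lambda,\ f\ne0\}$ and $\varphi=0$ elsewhere. Then $\int\varphi f\ge1/2$, and
\[
\int f(y)\,\E_y\varphi(Y_t)\,dy=e^{\lambda t}\int\varphi f .
\]
By Theorem~\ref{thm:analytic} with $t_0=1$ and $k=0$, the left side extends holomorphically to $|t-1|<c$, with modulus at most $Ce^{C\Lambda}$. Evaluating at $t=1\pm ic/2$ gives $\exp(\Re\lambda+c|\Im\lambda|/2)\le Ce^{C\Lambda}$, which proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We construct a smooth symmetric matrix $a$ with $|a-I|\le1/2$, and a nonzero bounded solution of
\begin{equation}\label{eq:kin}
\partial_tf+v\cdot\nabla_xf=\nabla_v\cdot(a\nabla_vf)
\end{equation}
that tends uniformly to zero as $t\to1$. Here $x=(x_1,x_2)$ and $v=(v_1,v_2)$. The cascade of alternating modes, corrected by an explicit matrix, follows Pli\'s~\cite{Plis}, Miller~\cite{Miller} and Mandache~\cite{Man}; a corrector of this kind is also used in~\cite{KLP}. In the kinetic setting, a mode of higher frequency can temporarily decay more slowly than a lower one. This is what allows smooth coefficients.

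\paragraph{Free modes.} For $j\ge j_0$, let $t_j=1-2^{-j}$, and let $i\in\{1,2\}$ have the parity of $j$. Define
\[
\phi_j=4^j\big(x_i-(t-t_j)v_i\big),\qquad \xi_j=\partial_{v_i}\phi_j=-4^j(t-t_j),\qquad A_j(t)=c_j\exp\big(-16^j(t-t_j)^3/3\big).
\]
Each $A_j\cos\phi_j$ solves~\eqref{eq:kin} with $a=I$. Choose the constants $c_j>0$ so that $A_{j_0}(0)=1/2$ and $A_{j+1}(t_{j+1})=A_j(t_{j+1})$.

The windows $|t-t_{j+1}|\le2^{-j}/100$ are disjoint. On the $j$th window,
\[
\big(\log(A_{j+1}/A_j)\big)'=\xi_j^2-\xi_{j+1}^2\ge4^j/5 .
\]
Hence $A_{j+1}/A_j\le e^{-2^j/1000}$ on its first quarter, and $A_j/A_{j+1}\le e^{-2^j/1000}$ on its last quarter. On both quarters, $|\xi_j|$ and $|\xi_{j+1}|$ are at least $2^j/50$.

Set $f=\sum_j\chi_j(t)A_j\cos\phi_j$, with smooth cutoffs $0\le\chi_j\le1$ satisfying $|\chi_j^{(k)}|\le C_k2^{jk}$. Mode $j_0$ is on from time zero. Mode $j+1$ is switched on during the first quarter of the $j$th window, and mode $j$ is switched off during its last quarter. The largest active amplitude is nonincreasing, and $A_{j+1}(t_{j+1})=e^{-2^j/24}A_j(t_j)$. Thus $|f|\le1$, and $f\to0$ uniformly as $t\to1$.

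\paragraph{The corrector.} Outside the switching quarters we take $a=I$. On a switching quarter,
\[
f=P(\cos\phi+s\cos\psi),\qquad s=\chi Q/P,
\]
where $P$ is the larger free amplitude, $Q$ is the smaller one, and $\chi$ is the cutoff of the smaller mode. We have $(\partial_t+v\cdot\nabla_x-\Delta_v)f=\chi'Q\cos\psi$. After exchanging the two coordinates if necessary, $\nabla_v\phi=(\xi,0)$ and $\nabla_v\psi=(0,\tilde\xi)$. Define the symmetric matrix $B$ by
\[
B_{11}=\frac{2s\sin^2\psi-\cos\phi\cos\psi}{\xi^2},\qquad B_{12}=-\frac{2\sin\phi\sin\psi}{\xi\tilde\xi},\qquad B_{22}=0 .
\]
Direct multiplication gives
\[
B\,\nabla_v(\cos\phi+s\cos\psi)=\Big(\frac{\sin\phi\cos\phi\cos\psi}{\xi},\ \frac{2\sin^2\phi\sin\psi}{\tilde\xi}\Big).
\]
The divergence of this field in $v$ is $(\cos2\phi+2\sin^2\phi)\cos\psi=\cos\psi$. Therefore~\eqref{eq:kin} holds with $a=I+(\chi'Q/P)B$.

On the $j$th window, the derivatives of $a-I$ of order $k$ are bounded by
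\[
C_k\,2^{C(k+1)j}e^{-2^j/1000}(1+|v|)^k,
\]
and the last factor arises only from time derivatives. So $a$ extends smoothly by $I$ for $t\ge1$, its $y$-derivatives are bounded, and $|a-I|\le1/2$ if $j_0$ is large.

\paragraph{The priors.} Equation~\eqref{eq:kin} is the Fokker--Planck equation of~\eqref{eq:sde} for $\epsilon=2$, $\sigma=a^{1/2}$ and $b=\nabla_v\cdot a$. Both $1$ and $1+f$ are bounded nonnegative solutions. Solutions of the backward equation with terminal data in $C_c^\infty$ decay rapidly, together with their derivatives. Pairing with them shows that the priors $\mu_0=dy$ and $\tilde\mu_0=(1+f(\cdot,0))\,dy$ evolve to $\mu_t=dy$ and $\tilde\mu_t=(1+f(\cdot,t))\,dy$ for $t<1$. Letting $t\to1$ gives $\mu_1=\tilde\mu_1$, although $\mu_0\ne\tilde\mu_0$. \qed

\end{document}
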